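\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\REG}{\mathrm{Reg}}
\newcommand{\HREG}{\widehat{\mathrm{Reg}}}
\newcommand{\Regret}{\overline{\mathrm{Regret}}_\Lambda}
\newcommand{\offreg}{\mathrm{Reg_{off}}}
\newcommand{\cov}{\mathsf{Coverage}}
\newcommand{\rcov}{\overline{\mathsf{Coverage}}}
\newcommand{\rdoec}{\overline{\mathsf{doec}}}
\newcommand{\bC}{\overline{C}}
\newcommand{\hf}{\widehat{f}}
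\newcommand{\hg}{\widehat{g}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Taming the Monster with One Potential: A Short Regret Analysis for Offline-Oracle Efficient Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of \citet{qin2026taming}, the regret bound for their reduction OE2D from contextual bandits to offline regression. The existing proof compares true and estimated regret in both directions, by a coupled induction over epochs. Ours has no estimated regret. It follows one number, the largest excess of coverage over a multiple of the true regret, and shows in two steps that this number contracts by a factor of two per epoch, up to the errors of that epoch. The resulting bound holds on every context, has explicit constants, saves a factor equal to the number of epochs, and allows arbitrary schedules. We also give a direct proof of their second theorem, which bounds the Decision-Offline Estimation Coefficient (DOEC) by a sequential extrapolation coefficient, and we lower the constant in that bound from $10$ to $2$.
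\end{abstract}

\section{Introduction and Related Work}

In a contextual bandit problem, a learner repeatedly sees a context, picks an action, and observes the reward of that action alone. Its regret is the reward it loses by not knowing the mean reward function $f^*$ in advance. When $f^*$ belongs to a known class $\Fcal$, one can leave estimation to a regression oracle and concentrate on turning estimates into decisions.

With an \emph{online} regression oracle, the analysis of such a reduction takes one inequality per round~\citep{foster2020beyond}. An \emph{offline} oracle, which fits a batch of iid examples, is easier to implement, and $O(\log T)$ calls to it suffice over $T$ rounds. This was shown for finitely many actions by \citet{simchi2022bypassing}, with the algorithm \textsc{Falcon}, and for per-context linear rewards by \citet[Section~4]{xu2020upper}. The OE2D algorithm of \citet{qin2026taming} extends both to general classes, and their main theorem bounds its regret in terms of the Decision-Offline Estimation Coefficient (DOEC).

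The offline analysis is longer because each estimate is trained under one policy and used to build another. The way this is handled leaves two questions:
\begin{itemize}
\item Following \citet{agarwal2014taming} and \citet{simchi2022bypassing}, the proof of \citet[Appendix~B]{qin2026taming} splits the guarantee of the exploration rule into a low-regret property and a good-coverage property. Both refer to the regret $\HREG_m$ estimated in epoch $m$. It then builds thresholds $G_m$ and proves together, by induction on $m$, that
\begin{equation}\label{eq:old}
\REG(\lambda)\le 2\HREG_m(\lambda)+G_m
\qquad\text{and}\qquad
\HREG_m(\lambda)\le 2\REG(\lambda)+G_m
\end{equation}
for all benchmark distributions $\lambda$. Is this comparison needed?
\item The threshold $G_m$ accumulates the errors of all earlier epochs, which costs a factor equal to the number of epochs. Does OE2D actually pay for old errors in this way?
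\end{itemize}

\noindent The answer to both is no:
\begin{itemize}
\item We prove the regret theorem (Theorem~\ref{thm:main}) from a single recursion (Lemma~\ref{lem:contract}), whose proof consists of two displayed estimates. We do not split the exploration guarantee, and we use neither inequality in Eq.~\eqref{eq:old}. Besides the definitions and the oracle's guarantee, we need only AM-GM and a union bound.
\item The recursion is a contraction, so old errors are discounted geometrically. It also holds for arbitrary exploration parameters $\gamma_m$. The original proof uses $\gamma_m\ge\gamma_{m-1}$, although the original statement does not list this condition. We show that the condition cannot simply be dropped from that statement (Proposition~\ref{prop:monotone}).
\item As a secondary result, we shorten the analysis of the procedure that computes exploration distributions with a small DOEC value (Theorem~\ref{thm:sec}).
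\end{itemize}
Appendix~\ref{app:related} describes further related work and identifies the ideas we borrow.

\section{Preliminaries}

The setting and definitions are those of \citet{qin2026taming}. As they do, we take the action space $\Acal$ to be finite, the extrema written as $\min$ or $\max$ to be attained, and policies to be measurable.

\paragraph{Basic Notations}
We write $[N]=\{1,\dots,N\}$, $\Delta(\Acal)$ for the distributions on $\Acal$, and $\co(\cdot)$ for the convex hull. For $g:\Acal\to\mathbb{R}$ and $q\in\Delta(\Acal)$, we abbreviate $g(q)=\EE_{a\sim q}[g(a)]$.

\paragraph{Basic Assumptions}
Contexts and their reward vectors are iid across rounds. Contexts have law $\Dcal_X$, and $\EE_x$ denotes the average over a fresh $x\sim\Dcal_X$. The mean reward $f^*$ lies in a known class $\Fcal$ of functions $\Xcal\times\Acal\to[0,1]$. We put $\Fcal_x=\{f(x,\cdot):f\in\Fcal\}$.

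\paragraph{Main Performance Measure: Regret}
Fix any nonempty set $\Lambda\subseteq\Delta(\Acal)$ of benchmark distributions, and let
\[
\REG(q\mid x)=\max_{\lambda\in\Lambda}f^*(x,\lambda)-f^*(x,q).
\]
This is affine in $q$ and nonnegative on $\co(\Lambda)$. If round $t$ is played with the policy $\pi_{m(t)}:\Xcal\to\Delta(\Acal)$, the context-averaged $\Lambda$-regret is
\[
\Regret(T)=\sum_{t=1}^T\EE_x\big[\REG(\pi_{m(t)}(x)\mid x)\big].
\]
It is random because the policies are. It is the quantity that \citet{qin2026taming} denote by $\EE[\mathrm{Regret}_\Lambda]$ and bound with high probability.

\paragraph{Regression Oracle}
Given $n$ iid (context, action, reward) examples collected by a policy $\pi$, the offline oracle returns $\hf\in\Fcal$ such that, with probability at least $1-\delta$,
\[
\EE_x\EE_{a\sim\pi(x)}\big[(\hf(x,a)-f^*(x,a))^2\big]\le\offreg(\Fcal,n,\delta).
\]
The rate $\offreg$ is nonincreasing in $n$. Any hidden factors in the oracle's guarantee are included in it.

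\paragraph{Coverage between Distributions}
For a class $\Gcal$ of functions $\Acal\to[0,1]$ and $\varepsilon>0$, let
\begin{equation}\label{eq:coverage}
\cov_\varepsilon(p,\lambda;\Gcal)=\sup_{g,g'\in\Gcal}\frac{(g(\lambda)-g'(\lambda))^2}{\varepsilon+\EE_{a\sim p}[(g(a)-g'(a))^2]}\ \in[0,1/\varepsilon].
\end{equation}
A \emph{relaxed coverage} is any function $\rcov_\varepsilon$ that is at least $\cov_\varepsilon$ for all $p\in\co(\Lambda)$ and $\lambda\in\Lambda$.

\section{The OE2D algorithm and a short proof of its guarantee}\label{sec:main}

OE2D takes epoch endpoints $0=\tau_0<\tau_1<\dots<\tau_M$ with $\tau_{M-1}<T\le\tau_M$, and parameters $\varepsilon_1,\dots,\varepsilon_M>0$ and $\gamma_2,\dots,\gamma_M>0$. Epoch $m$ consists of the rounds $\tau_{m-1}<t\le\tau_m$, for which $m(t)=m$. Set $\gamma_1=0$ and $\hf_1=0$. For $m\ge2$, let $\hf_m$ be the oracle's output on the data of epoch $m-1$. On context $x$ in epoch $m$, OE2D draws its action from the \emph{relaxed exploitative F-design}
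\begin{equation}\label{eq:alg}
\pi_m(x)\in\argmin_{p\in\co(\Lambda)}\ \max_{\lambda\in\Lambda}\Big(\gamma_m\big(\hf_m(x,\lambda)-\hf_m(x,p)\big)+\rcov_{\varepsilon_m}(p,\lambda;\Fcal_x)\Big).
\end{equation}
We have multiplied the original objective by $\gamma_m$, so that one formula also covers the first epoch.

\begin{definition}[Relaxed DOEC; \citealp{qin2026taming}]\label{def:doec}
For $\gamma,\varepsilon>0$,
\[
\rdoec_{\gamma,\varepsilon}(\Gcal,\Lambda)=\max_{\hg\in\Gcal}\ \min_{p\in\co(\Lambda)}\ \max_{\lambda\in\Lambda}\Big(\hg(\lambda)-\hg(p)+\tfrac1\gamma\rcov_\varepsilon(p,\lambda;\Gcal)\Big).
\]
\end{definition}

Write $D_m(x)=\gamma_m\rdoec_{\gamma_m,\varepsilon_m}(\Fcal_x,\Lambda)$. For $m=1$ this product means, as in the original paper, the minimax value of Eq.~\eqref{eq:alg}. Since $\hf_m\in\Fcal$ for $m\ge2$, the value of Eq.~\eqref{eq:alg} is at most $D_m(x)$ in every epoch. Finally, let $\Gamma_m=\max\{\gamma_{m-1},\gamma_m\}$, which is just $\gamma_m$ for a nondecreasing schedule.

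\begin{theorem}\label{thm:main}
Let $M\ge2$, $\delta\in(0,1)$, $\delta_m=\frac{\delta}{m(m+1)}$, and
\[
K=\max_{n\in[M]}\EE_x[D_n(x)]+2\max_{2\le n\le M}\gamma_n\Gamma_n\big(\offreg(\Fcal,\tau_{n-1}-\tau_{n-2},\delta_n)+\varepsilon_{n-1}\big).
\]
With probability at least $1-\delta$, OE2D satisfies
\begin{equation}\label{eq:general}
\Regret(T)\le\tau_1+4K\sum_{m=2}^M\frac{\tau_m-\tau_{m-1}}{\gamma_m}.
\end{equation}
In particular, if $\tau_m\ge2\tau_{m-1}$ and $\gamma_m\ge\gamma_{m-1}$ for all $m\ge 2$, then $M\le2+\log_2T$ and, on the same event,
\begin{equation}\label{eq:original}
\begin{split}
\Regret(T)\le\tau_1+8M\max_{2\le m\le M}\frac{\tau_m}{\gamma_m}\cdot\Big(&\max_{n\in[M]}\gamma_n\EE_x\big[\rdoec_{\gamma_n,\varepsilon_n}(\Fcal_x,\Lambda)\big]\\
&+\max_{2\le n\le M}\gamma_n^2\big(\offreg(\Fcal,\tau_{n-1}/2,\delta_n)+\varepsilon_{n-1}\big)\Big).
\end{split}
\end{equation}
\end{theorem}

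Eq.~\eqref{eq:original} is the main theorem of \citet[Section~3]{qin2026taming}. The factor $8M$ stands where their $\widetilde O(\cdot)$ hides a factor of order $M^2$.

For example, suppose that $\gamma\,\rdoec_{\gamma,\varepsilon}(\Fcal_x,\Lambda)\le D$ for all $\gamma,\varepsilon,x$, as they verify for discrete actions, generalized linear rewards and smoothed regret. Suppose also that $\offreg(\Fcal,n,\delta_m)\le L/n$ for all $m \le M$, where $L\ge1$. Taking $\tau_m=2^m$, $\varepsilon_m=1/T$ and, for $m\ge2$, $\gamma_m=\sqrt{2^mD/L}$ gives $K\le13D$. The sum in Eq.~\eqref{eq:general} is then geometric, and the regret is at most $2+O(\sqrt{DTL})$.

\paragraph{The Potential}
Fix a context $x$ and any outcome of the estimates $\hf_m$, and drop $x$ from the notation. Write
\[
p_m=\pi_m(x),\qquad R(q)=\REG(q\mid x),\qquad C_m(\lambda)=\cov_{\varepsilon_m}(p_m,\lambda;\Fcal_x).
\]
For $m\ge2$, let $h_m=\hf_m-f^*$ and $e_m=\varepsilon_{m-1}+\EE_{a\sim p_{m-1}}[h_m(a)^2]$.

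The learner can afford to cover a distribution poorly if that distribution has large true regret. Our potential measures how far the coverage exceeds this allowance:
\[
\Psi_m=\sup_{\lambda\in\Lambda}\big(C_m(\lambda)-2\gamma_mR(\lambda)\big).
\]
It is finite, and it is nonnegative because $R(\lambda)=0$ at an optimal $\lambda$. Also $\Psi_1\le D_1$, because $\gamma_1=0$.

\begin{lemma}[Contraction on every context]\label{lem:contract}
For every $m\ge2$,
\[
\Psi_m+\tfrac12\gamma_mR(p_m)\ \le\ \tfrac12\Psi_{m-1}+D_m+2\gamma_m\Gamma_me_m .
\]
\end{lemma}

\begin{proof}
Let $\lambda\in\Lambda$. Since $\hf_m,f^*\in\Fcal$, Eq.~\eqref{eq:coverage} gives $h_m(\lambda)^2\le C_{m-1}(\lambda)\,e_m$. By AM-GM, and then by $C_{m-1}(\lambda)\le2\gamma_{m-1}R(\lambda)+\Psi_{m-1}$,
\begin{equation}\label{eq:error}
|h_m(\lambda)|\ \le\ \frac{C_{m-1}(\lambda)}{4\Gamma_m}+\Gamma_me_m\ \le\ \frac{R(\lambda)}2+\frac{\Psi_{m-1}}{4\gamma_m}+\Gamma_me_m .
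\end{equation}
The leftmost expression is convex in $\lambda$ and the rightmost is affine, so the inequality between them also holds at $p_m\in\co(\Lambda)$.

Eq.~\eqref{eq:alg} guarantees that $\gamma_m(\hf_m(\lambda)-\hf_m(p_m))+C_m(\lambda)\le D_m$. Substitute $\hf_m=f^*+h_m$ and $f^*(\lambda)-f^*(p_m)=R(p_m)-R(\lambda)$, and apply Eq.~\eqref{eq:error} at $\lambda$ and at $p_m$:
\begin{align*}
C_m(\lambda)+\gamma_mR(p_m)
&\le D_m+\gamma_mR(\lambda)+\gamma_m|h_m(\lambda)|+\gamma_m|h_m(p_m)|\\
&\le D_m+\tfrac32\gamma_mR(\lambda)+\tfrac12\gamma_mR(p_m)+\tfrac12\Psi_{m-1}+2\gamma_m\Gamma_me_m .
\end{align*}
Subtract $2\gamma_mR(\lambda)+\frac12\gamma_mR(p_m)$, use $R(\lambda)\ge0$, and take the supremum over $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $b_1=D_1$, and $b_n=D_n+2\gamma_n\Gamma_ne_n$ for $n\ge2$. Both terms on the left of Lemma~\ref{lem:contract} are nonnegative. Iterating the lemma therefore gives, for every context $x$ and every $m\ge2$,
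\begin{equation}\label{eq:percontext}
\REG(\pi_m(x)\mid x)\le\frac2{\gamma_m}\sum_{n=1}^m2^{\,n-m}\,b_n(x).
\end{equation}
Given the history before epoch $n-1$, the examples of that epoch are iid under $\pi_{n-1}$. As $\sum_n\delta_n\le\delta$, the oracle's guarantee and a union bound give $\EE_x[b_n(x)]\le K$ for all $n\in[M]$, with probability at least $1-\delta$. On this event, averaging Eq.~\eqref{eq:percontext} over $x$ shows that each round of an epoch $m\ge2$ costs at most $4K/\gamma_m$. Each round of the first epoch costs at most $1$. This proves Eq.~\eqref{eq:general}.

Under the two conditions on the schedule, $\Gamma_n=\gamma_n$, $\tau_{n-1}-\tau_{n-2}\ge\tau_{n-1}/2$ and $2^{M-2}\le\tau_{M-1}<T$. Bounding the sum in Eq.~\eqref{eq:general} by $M\max_{m \ge 2}\tau_m/\gamma_m$ gives Eq.~\eqref{eq:original}.
\end{proof}

\paragraph{Why One Recursion Suffices}
Splitting the guarantee of Eq.~\eqref{eq:alg} into low regret and good coverage brings in a third distribution besides $\lambda$ and $p_m$, namely the maximizer of $\hf_m$. To use good coverage one then needs the second inequality in Eq.~\eqref{eq:old}. That inequality needs the estimation error at the maximizer, and this error is controlled through the first inequality for the same epoch. In the unsplit guarantee the maximizer never appears. The term $\gamma_mR(p_m)$ stays on the left, where half of it pays for the estimation error at $p_m$ and the other half yields the regret bound.

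\begin{remark}[Per-context bounds and inexact minimizers]
For nondecreasing $\gamma_m$, summing Eq.~\eqref{eq:percontext} over rounds and replacing $2^{n-m}$ by $1$ recovers the per-context regret lemma of \citet{qin2026taming}, on which their extensions are based. Moreover, we used Eq.~\eqref{eq:alg} only through two facts: $\pi_m(x)\in\co(\Lambda)$, and its objective value is at most $D_m(x)$. The proof therefore covers inexact minimizers, with $D_m(x)$ any upper bound on the value achieved. Since $x$ is fixed in Lemma~\ref{lem:contract}, the set $\Lambda$ may also depend on $x$.
\end{remark}

\paragraph{The Condition on the Exploration Parameters}
The inequality $\gamma_m\ge\gamma_{m-1}$ is invoked in both halves of the inductive step of \citet[Appendix~B]{qin2026taming}, so we regard it as a hypothesis of their theorem. Eq.~\eqref{eq:general} does not need it. Eq.~\eqref{eq:original} does need some condition of this kind, whatever logarithmic factors are allowed:

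\begin{proposition}\label{prop:monotone}
Fix $\delta\in(0,1)$. There are a two-action instance, a least-squares oracle and, for arbitrarily large $T$, a three-epoch schedule with $\tau_m\ge2\tau_{m-1}$ and $\gamma_3<\gamma_2$, such that $\Regret(T)\ge T/4$ with probability one, while the right side of Eq.~\eqref{eq:original} is $O(T^{4/5})$.
\end{proposition}

The construction is in Appendix~\ref{app:monotone}.

\section{Finding Exploration Strategies Certifying Low Relaxed DOEC}\label{sec:sec}

To apply Theorem~\ref{thm:main} to a general class, one needs a distribution that makes the objective in Eq.~\eqref{eq:alg} small. \citet[Section~4]{qin2026taming} find one by coordinate descent. That result also has a short proof, independent of Section~\ref{sec:main}.

Fix $\Gcal$, an estimate $\hg:\Acal\to[0,1]$, and $\gamma,\varepsilon>0$. Write $\bC_\varepsilon(p,\lambda)=\rcov_\varepsilon(p,\lambda;\Gcal)\ge0$, where $p$ may now be any nonnegative measure on $\Acal$. The objective to be made small is
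\[
V(p)=\max_{\lambda\in\Lambda}\big(\gamma\hg(\lambda)-\gamma\hg(p)+\bC_\varepsilon(p,\lambda)\big).
\]

\begin{definition}[Relaxed $\varepsilon$-SEC; \citealp{qin2026taming}]\label{def:sec}
With $\lambda_{1:i}=\lambda_1+\dots+\lambda_i$, the relaxed sequential extrapolation coefficient is
\[
S=\sup_{N\ge1}\ \sup_{\lambda_1,\dots,\lambda_N\in\Lambda}\ \sum_{i=1}^N\bC_{N\varepsilon}(\lambda_{1:i},\lambda_i).
\]
\end{definition}

We need three of their four admissibility conditions. The fourth, continuity, is not used.

\begin{assum}\label{assum:adm}
For all nonnegative measures $p$ and all $\lambda\in\Lambda$:
(i) $\bC_\varepsilon(p,\lambda)$ is nonincreasing in $\varepsilon$ and in $p$;
(ii) $\bC_{c\varepsilon}(cp,\lambda)=\bC_\varepsilon(p,\lambda)/c$ for $c>0$;
(iii) $\bC_\varepsilon(p,\lambda)\le2\bC_\varepsilon(p+\bar\Delta\lambda,\lambda)$, where $\bar\Delta\in(0,1]$ does not depend on $p$ or $\lambda$.
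\end{assum}

For a step size $\eta\in(0,\bar\Delta]$, consider the greedy iteration
\[
q_0=0,\qquad\lambda_i\in\argmax_{\lambda\in\Lambda}\big(\gamma\hg(\lambda)+\bC_\varepsilon(q_{i-1},\lambda)\big),\qquad q_i=q_{i-1}+\eta\lambda_i .
\]
Let $\widehat\lambda$ maximize $\hg$ over $\Lambda$, and put $\widehat R(q)=\hg(\widehat\lambda)-\hg(q)$ for $q\in\Delta(\Acal)$. Algorithm~2 of \citet{qin2026taming} runs this iteration with $\eta=\bar\Delta$. It stops at the first $i$ such that
\begin{equation}\label{eq:stop}
\bC_\varepsilon(q_{i-1},\lambda_i)-\gamma\widehat R(\lambda_i)\le8S,
\end{equation}
and returns $q_{i-1}+(1-(i-1)\eta)\widehat\lambda$.

\begin{theorem}\label{thm:sec}
Suppose that Assumption~\ref{assum:adm} holds.
\begin{enumerate}
\item[(a)] That algorithm stops within $\lfloor1/\bar\Delta\rfloor$ iterations and returns $p\in\co(\Lambda)$ with $V(p)\le10S$.
\item[(b)] With $N=\lceil1/\bar\Delta\rceil$, $\eta=1/N$ and no stopping rule, $q_N\in\co(\Lambda)$ satisfies $V(q_N)\le2S$. Hence $\rdoec_{\gamma,\varepsilon}(\Gcal,\Lambda)\le2S/\gamma$.
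\end{enumerate}
\end{theorem}

Part (a) is their theorem. Part (b) has a smaller constant, and its procedure does not need to know $S$. The original proof uses a potential function and a weighted version of $S$, which it obtains by a limiting argument. Since all steps have the same size, one rescaling is enough; see Appendix~\ref{app:sec}.

\section{Conclusion}
The regret guarantee of OE2D follows from one contraction between consecutive epochs, with no comparison of true and estimated regret. The argument uses $p_m\in\co(\Lambda)$ to bound the estimation error at the distribution being played. It would be interesting to find an equally short recursion for problems in which good exploration must leave $\co(\Lambda)$, and for contextual Markov decision processes, where the coverage itself depends on the unknown model.

\appendix

\section{Additional Related Work}\label{app:related}

\paragraph{Contextual Bandits with Offline Oracles}
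Allowing the variance of a policy's reward estimate to grow with its estimated regret is an idea of \citet{dudik2011efficient} and \citet{agarwal2014taming}. The latter use the two-sided comparison in Eq.~\eqref{eq:old}, and \citet{simchi2022bypassing} carried it over to regression oracles. It remains in use; see, for instance, \citet[Lemma~19]{attias2026vanilla}. OE2D has since been adapted to combinatorial semi-bandits~\citep{qin2026semi} and to partial monitoring~\citep{balagopalan2026efficient}.

\paragraph{What Our Proof Borrows}
The closest work is \citet{qin2026taming}. We take from it the algorithm, the definitions, the use of coverage for off-policy evaluation, and the plan of arguing on each context before averaging, which its authors relate to \citet{neu2020efficient}. Using AM-GM to absorb a fraction of the regret is standard in the analyses above. A bound on coverage in terms of true regret also appears within their inductive steps, as a consequence of Eq.~\eqref{eq:old}. Our contribution is the observation that such a bound propagates by itself, and contracts, when the exploration guarantee is left unsplit.

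\paragraph{Experimental Design}
The coefficient $S$ is a variant of the sequential extrapolation coefficient of \citet{xie2022role}. The coordinate descent procedure descends from \citet{agarwal2014taming} and \citet{xu2020upper}. The averaging step in Theorem~\ref{thm:sec}(b) is the familiar analysis of greedy experimental design, with a linear reward term added; see \citet{agarwal2024non} for the pure-exploration counterpart with nonlinear classes.

\section{Proofs for Section~\ref{sec:main}: Decreasing Exploration Parameters}\label{app:monotone}

\begin{proof}[Proof of Proposition~\ref{prop:monotone}]
\textbf{Instance.} Take one context, actions $\{0,1\}$, noiseless rewards, $\Lambda$ the two point masses, and $\rcov=\cov$. Let $\Fcal=\{f^*,f'\}$, where $f^*=(\frac12,0)$ and $f'=(\frac12,1)$. If $p$ puts mass $u$ on action $1$, its coverage of action $0$ is $0$ and its coverage of action $1$ is $1/(\varepsilon+u)$.

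The oracle is least squares with ties broken toward $f'$. It errs only when action $1$ is absent from its $n$ examples. This has probability $(1-u)^n\le e^{-un}$, and the squared error is then $u$. Hence $\offreg(\Fcal,n,\delta)=\log(1/\delta)/n$ is a valid rate.

\textbf{Designs.} In the first epoch, the objective in Eq.~\eqref{eq:alg} is $1/(\varepsilon+u)$. With the estimate $f'$, it is $\gamma(1-u)/2+1/(\varepsilon+u)$. In both cases the unique minimizer is $u=1$, with value below $1$. With the estimate $f^*$, the objective is
\[
\frac{\gamma u}2+\max\Big\{0,\ \frac1{\varepsilon+u}-\frac\gamma2\Big\}.
\]
If $\gamma\ge2$, this equals $1$ at $u=2/\gamma$, so its minimum is at most $1$. If $\gamma\varepsilon\ge2$, its unique minimizer is $u=0$.

\textbf{Schedule.} For an integer $k\ge4$, let $T=k^5$ and
\[
(\tau_1,\tau_2,\tau_3)=(k^4,2k^4,k^5),\qquad(\gamma_2,\gamma_3)=(k^2,k),\qquad(\varepsilon_1,\varepsilon_2,\varepsilon_3)=(k^{-4},2k^{-2},k^{-4}).
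\]
Epoch $1$ plays only action $1$, so $\hf_2=f^*$. Since $\gamma_2\varepsilon_2=2$, epoch $2$ plays only action $0$, so $\hf_3=f'$. Epoch $3$ then plays only action $1$, and its regret is $(k^5-2k^4)/2\ge T/4$.

On the other hand, $D_n\le1$ for all $n$, and $\tau_1=\max_{m\ge2}\tau_m/\gamma_m=k^4$. The two terms in the last maximum of Eq.~\eqref{eq:original} are $2\log(1/\delta_2)+1$ and $k^{-2}\log(1/\delta_3)+2$. The right side of Eq.~\eqref{eq:original} is therefore $O(k^4)=O(T^{4/5})$.
\end{proof}

\section{Proofs for Section~\ref{sec:sec}}\label{app:sec}

\begin{proof}[Proof of Theorem~\ref{thm:sec}]
We may assume $S<\infty$. For any $\eta\le\bar\Delta$ and any integer $1\le t\le1/\eta$,
\begin{equation}\label{eq:budget}
\eta\sum_{i=1}^t\bC_\varepsilon(q_{i-1},\lambda_i)\ \le\ 2\eta\sum_{i=1}^t\bC_\varepsilon(q_i,\lambda_i)\ =\ 2\sum_{i=1}^t\bC_{\varepsilon/\eta}(\lambda_{1:i},\lambda_i)\ \le\ 2S.
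\end{equation}
The first step uses (iii), and (i) with $q_i\le q_{i-1}+\bar\Delta\lambda_i$. The second uses (ii) with $q_i=\eta\lambda_{1:i}$. The third uses (i) with $\varepsilon/\eta\ge t\varepsilon$, and Definition~\ref{def:sec}.

\textbf{Part (a).} Suppose that the test in Eq.~\eqref{eq:stop} fails at iterations $1,\dots,t$, where $1\le t\le1/\eta$. Summing the failed tests and using Eq.~\eqref{eq:budget},
\begin{equation}\label{eq:failed}
8St\eta+\gamma\eta\sum_{i=1}^t\widehat R(\lambda_i)<2S.
\end{equation}
This is impossible for $t=\lfloor1/\eta\rfloor$, because then $t\eta\ge\frac12$, while $S\ge0$ and $\widehat R(\lambda_i)\ge0$. So the algorithm stops at some iteration $t+1\le\lfloor1/\eta\rfloor$, and its output $p=q_t+(1-t\eta)\widehat\lambda$ lies in $\co(\Lambda)$.

We have $\gamma\widehat R(p)=\gamma\eta\sum_{i\le t}\widehat R(\lambda_i)\le2S$, by Eq.~\eqref{eq:failed} if $t\ge1$ and trivially if $t=0$. Since $p\ge q_t$, the choice of $\lambda_{t+1}$ and the passed test give $\bC_\varepsilon(p,\lambda)-\gamma\widehat R(\lambda)\le8S$ for all $\lambda\in\Lambda$. Adding the two bounds gives $V(p)\le10S$.

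\textbf{Part (b).} For every $\lambda\in\Lambda$ and $i\in[N]$, property (i) and the choice of $\lambda_i$ give
\[
\gamma\hg(\lambda)+\bC_\varepsilon(q_N,\lambda)\ \le\ \gamma\hg(\lambda)+\bC_\varepsilon(q_{i-1},\lambda)\ \le\ \gamma\hg(\lambda_i)+\bC_\varepsilon(q_{i-1},\lambda_i).
\]
Average over $i$. Since $q_N=\frac1N\sum_i\lambda_i$, Eq.~\eqref{eq:budget} bounds the average of the right side by $\gamma\hg(q_N)+2S$. Thus $V(q_N)\le2S$. As $\hg$ was arbitrary, $\rdoec_{\gamma,\varepsilon}(\Gcal,\Lambda)\le2S/\gamma$.
\end{proof}

\end{document}
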